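\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\setlist[enumerate]{itemsep=0pt,label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\mat{\textnormal{\textsc{mat}}}\def\vec{\mathrm{vec}}\def\col{\mathrm{col}}
\def\SV{\mathrm{SV}}\def\orth{\mathrm{orth}}\def\tr{\mathrm{tr}}
\def\T{\intercal}\def\mk{\text{-}k}\def\lp{\lesssim_P}
\def\wh{\widehat}\def\wt{\widetilde}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cN{\mathcal N}
\def\cO{\mathcal O}\def\cS{\mathcal S}\def\cX{\mathcal X}\def\cY{\mathcal Y}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}\def\bH{\mathbf H}
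\def\bI{\mathbf I}\def\bJ{\mathbf J}\def\bL{\mathbf L}\def\bM{\mathbf M}\def\bN{\mathbf N}
\def\bO{\mathbf O}\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bS{\mathbf S}
\def\bU{\mathbf U}\def\bV{\mathbf V}\def\bW{\mathbf W}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\be{\mathbf e}\def\bff{\mathbf f}\def\bg{\mathbf g}
\def\bh{\mathbf h}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}
\def\bz{\mathbf z}\def\zero{\mathbf 0}
\def\bGam{\boldsymbol\Gamma}\def\bDel{\boldsymbol\Delta}\def\bOm{\boldsymbol\Omega}
\def\bPhi{\boldsymbol\Phi}\def\bPi{\boldsymbol\Pi}\def\bmu{\boldsymbol\mu}\def\bxi{\boldsymbol\xi}

\title{Minimax Estimation of Global Loadings in Multi-order Tensor Factor Models without Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-order tensor factor model, each of several tensor time series is the sum of a global component, a local component and noise. The best available squared error for the global loading matrices is of order $1/T$, where $T$ is the sample size. We construct an estimator whose squared error in mode $k$ is of order $1/(Tp_{\mk})$, where $p_{\mk}$ is the product of the other dimensions. The global and local loading spaces need not be orthogonal: it suffices that, in one other mode, their smallest angle is at least of order $p_k^{-1/2}$. For arbitrary angles we determine the minimax rate, without logarithmic factors, and the same estimator attains it without knowing the angles. In particular, the threshold $p_k^{-1/2}$ is sharp. The global factors may differ across series and may be strongly correlated with the local factor and the noise of their own series. Faster rates for the local loadings, core factors and components follow.
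\end{abstract}

\noindent{\sl Keywords and phrases:} Global factors; minimax rate; multilevel factor models; principal angles; tensor time series.

\noindent{\sl MSC subject classification:} 62H25, 62M10, 62C20

\section{Introduction}

Factor models are a standard way to reduce the dimension of matrix- and tensor-valued time series \citep{Wang19,Chen22}. One of their attractions is that the modes of a tensor help each other. Suppose that $T$ tensors of dimension $p_1\times\dots\times p_K$ are observed, and write $p=\prod_kp_k$ and $p_{\mk}=p/p_k$. With pervasive factors, the benchmark squared error for the mode-$k$ loading space is then $1/(Tp_{\mk})$; see \cite{Yu22} and \cite{Han24}.

When several series are observed together, it is natural to separate global factors, which link the series, from local factors, which do not. For vector data this leads to multilevel or group factor models \citep{Choi18,Andreou19,Kong26}. \cite{Zhang25} extended these to matrix data. \cite{Cen25} introduced the multi-order tensor factor model, in which the series, called threads, may have different tensor orders and their global factors need only be correlated. More recently, \cite{Liu26} added main effects to the matrix model and refitted the global loadings after pooling the groups.

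In these matrix and tensor models, the gain from the other modes has not been obtained for the global loadings. Theorem~2 of \cite{Cen25} gives the squared error $1/T$ under exact orthogonality of the global and local loadings. Remark~6 there suggests that a rate such as $1/(Tp_{\mk})$ would need further within-thread averaging or a stronger pooling structure, such as identical global factors. Under pervasive factors, the rate $1/T$ is also the one obtained by \cite{Zhang25}, and by \cite{Liu26} for their refitted loadings. The obstacle is that the local factor has a sample correlation of order $T^{-1/2}$ with the other threads, however large the cross-section is.

We show that this obstacle can be removed, and we determine exactly when. Let $\theta$ be the sine of the smallest angle between the global and local loading spaces, taken in the most favorable mode other than $k$. Let $\gamma\le1$ measure how far the local space leaves the global space in mode $k$, and put $q_k=\max_{j\ne k}p_j$. Our main result is that, for Gaussian noise, the minimax squared error for the mode-$k$ global loading space is of order
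\begin{equation}\label{eq:intro}
\frac1{Tp_{\mk}}+\min\Big\{\frac{\gamma^2}{T},\ \frac1{Tp\theta^2}+\frac{q_k}{(Tp\theta^2)^2}\Big\}.
\end{equation}
The upper bound holds for all fixed factor numbers, and the lower bound already holds for one factor of each kind. The rate equals $1/(Tp_{\mk})$ once $\theta^2\gtrsim1/p_k$, and in this range moment conditions replace Gaussianity. When $T\asymp p_1\asymp\dots\asymp p_K$, the squared error thus falls from $T^{-1}$ to $T^{-K}$. Table~\ref{tab} gives a comparison. We also sharpen the rates of \cite{Cen25} for the local loadings, core factors and components. Finally, we show that under orthogonality the original estimator is more accurate than was known.

\begin{table}[t]\centering
\caption{Squared errors for the global loadings under pervasive factors.}\label{tab}
\begin{tabular}{llll}\hline
Work & Tensor order & Global and local spaces & Rate\\\hline
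\cite{Zhang25} & 2 & Separated & $1/T$\\
\cite{Cen25} & Heterogeneous & Orthogonal & $1/T$\\
\cite{Liu26} & 2 & Linearly independent & $1/T$\\
This paper & Heterogeneous & $\theta^2\gtrsim1/p_k$ & $1/(Tp_{\mk})$, minimax\\
This paper & Heterogeneous & Arbitrary & \eqref{eq:intro}, minimax\\\hline
\end{tabular}
\end{table}

Several of our ingredients are borrowed. The cross-thread moments are those of \cite{Zhang25} and \cite{Cen25}. Projection on the other modes follows \cite{Yu22} and \cite{Han24}, and \cite{ChenLam24} point out the benefit of learning such projections on a separate sample. Keeping a deliberately oversized subspace is familiar from randomized linear algebra \citep{Halko11}. Our reweighting is a form of the iterated generalized method of moments \citep{Hansen96}. Angles between subspaces also govern the different problem of estimating the intersection of the column spaces of several noisy matrices \citep{YangMa25,Song26}.

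Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:theory} states the assumptions and the upper and lower bounds. Section~\ref{sec:further} revisits the original estimator and gives primitive conditions for our assumptions, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

A few words on notation. Vectors, matrices and tensors are written as $\bx$, $\bM$ and $\cX$, and $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a matrix $\bM$, $\sigma_i(\bM)$ is its $i$th largest singular value, $\bM^+$ its pseudo-inverse, and $\SV_s(\bM)$ the matrix of its $s$ leading left singular vectors. The columns of $\orth(\bM_1,\bM_2,\dots)$ form an orthonormal basis of the sum of the column spaces. The orthogonal projection onto $\col(\bM)$ is $\bP_{\bM}$, we write $\bP^\perp=\bI-\bP$, and $\cD(\bM,\bM')=\|\bP_{\bM}-\bP_{\bM'}\|$. The mode-$k$ unfolding and product satisfy $\mat_k(\cX\times_k\bM)=\bM\,\mat_k(\cX)$. Kronecker products run in descending order, and $\bM_{\mk}=\otimes_{j\ne k}\bM_j$. We abbreviate ``with probability approaching one'' to w.p.a.1, and $a\lp b$ means that $a\le\Lambda b$ w.p.a.1 for some $\Lambda=\cO_P(1)$.

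\section{Multi-order Tensor Factor Models with Overlapping Loadings}\label{sec:model}

\subsection{Model setup}

There are $M\ge2$ threads, with $M$ fixed. In the model of \cite{Cen25}, thread $m$ consists of the order-$K_m$ tensors
\[
\cX_t^{(m)}=\cG_t^{(m)}\times_{k=1}^{K_m}\bA_{m,k}+\cF_t^{(m)}\times_{k=1}^{K_m}\bB_{m,k}+\cE_t^{(m)},\qquad t\in[T].
\]
Only the global factors $\cG_t^{(m)}$ are correlated across threads. We treat one thread at a time, so we fix $m$ with $K_m\ge2$ and drop it from the notation:
\begin{equation}\label{eq:model}
\cX_t=\cX_{G,t}+\cX_{F,t}+\cE_t,\qquad \cX_{G,t}=\cG_t\times_{k=1}^K\bA_k,\qquad \cX_{F,t}=\cF_t\times_{k=1}^K\bB_k .
\end{equation}
The loading matrices $\bA_k\in\R^{p_k\times r_k}$ and $\bB_k\in\R^{p_k\times u_k}$ are deterministic. Put $r=\prod_kr_k$, $u=\prod_ku_k$, $\bU_k=\bA_k/\sqrt{p_k}$ and $\bV_k=\bB_k/\sqrt{p_k}$. Let $\bg_t,\bff_t,\be_t$ be the vectorizations of $\cG_t,\cF_t,\cE_t$. Each of $\bU_k$ and $\bV_k$ will have orthonormal columns. Their relative position is described by
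\begin{equation}\label{eq:angles}
\gamma_k=\|\bP_{\bU_k}^\perp\bV_k\|,\qquad \theta_k=\big(1-\|\bU_k^\T\bV_k\|^2\big)^{1/2},\qquad \theta_{\mk}=\max_{j\ne k}\theta_j .
\end{equation}
Thus $\gamma_k=0$ when the local space lies inside the global one, and $\theta_k=0$ when the two share a direction. Orthogonality means that all these quantities equal one.

The other threads enter only through the vector $\bz_t$ that stacks $w_n\vec(\cX_t^{(n)})$ over $n\ne m$. We take $w_n=(p^{(n)})^{-1/2}$, where $p^{(n)}$ is the number of entries of $\cX_t^{(n)}$.

Given a block $I$ of $T_0$ time points, we regard time as an extra mode, numbered $0$. Let $\cY,\cE,\cG,\cF$ be the order-$(K+1)$ tensors with slices
\[
\cX_t/\sqrt{T_0p},\qquad \cE_t/\sqrt{T_0p},\qquad \cG_t/\sqrt{T_0},\qquad \cF_t/\sqrt{T_0},\qquad t\in I .
\]
Then $\cY=\cS+\cE$ with $\cS=\cG\times_{k=1}^K\bU_k+\cF\times_{k=1}^K\bV_k$. Let $\bZ$ have columns $\bz_t/\sqrt{T_0}$, $t\in I$. A superscript $z$ denotes the mode-$0$ product with $\bZ$. For example, $\cY^z=\cY\times_0\bZ$ collects the sample cross moments of $\cX_t/\sqrt p$ and $\bz_t$. Products over $l\ne j$ never include mode $0$.

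\begin{remark}[Why projection is not enough]\label{rem:why}
The estimator of \cite{Cen25} is $\check\bA_k=\sqrt{p_k}\,\SV_{r_k}\{\mat_k(\cY^z)\}$, computed with $I=[T]$ and equal weights $w_n$. Take $K=2$, one factor of each kind, no noise and a scalar $\bz_t$. Then $\mat_1(\cY^z)=a\bU_1\bU_2^\T+b\bV_1\bV_2^\T$, where $a$ is of order one and $b$ is typically of order $T^{-1/2}$. Even multiplication by the true $\bU_2$ leaves the error $b(\bV_2^\T\bU_2)\bV_1$. Without orthogonality, the local component has to be removed by an oblique contrast.
\end{remark}

\subsection{Estimation of the global and local loading matrices}

The factor numbers are taken as given. Let $T_0=\lfloor T/5\rfloor$, and let $I_1,I_2,I_3$ be the first, third and fifth of the consecutive blocks of length $T_0$.

\smallskip\noindent\textbf{Step 1 (block $I_1$).} For $j\in[K]$, compute
\[
\bR_j=\orth\big[\SV_{r_j}\{\mat_j(\cY^z)\},\ \SV_{r_j+u_j}\{\mat_j(\cY)\}\big].
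\]

\noindent\textbf{Step 2 (block $I_2$).} Let $\cY_{(j)}=\cY\times_{l\ne j}\bR_l^\T$, $\bPhi_j=\SV_{r+u}\{\mat_0(\cY_{(j)})\}$ and $\bPhi=\orth(\bPhi_1,\dots,\bPhi_K)$. For $j\in[K]$, compute
\begin{equation}\label{eq:Q}
\bQ_j=\orth\big[\SV_{r_j}\{\mat_j(\cY_{(j)}^z)\},\ \mat_j(\cY_{(j)}\times_0\bPhi^\T)\big].
\end{equation}
The number of columns of $\bQ_j$ is bounded in terms of $K$ and the factor numbers. The second matrix in \eqref{eq:Q} is not truncated, because its weak directions carry information on small angles.

\smallskip\noindent\textbf{Step 3 (block $I_3$).} Fix $k$ and form the matrices of bounded size
\[
\bY_t=p^{-1/2}\bQ_k^\T\mat_k(\cX_t)\bQ_{\mk},\qquad \bOm_i=\frac1{T_0}\sum_{t\in I_3}z_{t,i}\bY_t,\qquad
\bGam(\bP)=\frac1{T_0}\sum_{t\in I_3}\bY_t^\T\bP^\perp\bY_t+\frac1p\bI .
\]
Let $\bP_0$ project onto the $r_k$ leading eigenvectors of $\sum_i\bOm_i\bOm_i^\T$. For $s\ge0$, let $\bP_{s+1}$ project onto the $r_k$ leading eigenvectors of
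\begin{equation}\label{eq:iter}
\sum_i\bOm_i\,\bGam(\bP_s)^{-1}\bOm_i^\T .
\end{equation}
Stop at $s_*=\lceil\log_2p\rceil$ and set $\wh\bP_k=\bP_{s_*}$. The global loading estimator $\wh\bA_k$ is $\sqrt{p_k}$ times an orthonormal basis of $\col(\bQ_k\wh\bP_k)$. The residual covariance $\bGam(\bP_s)$ is large in the directions occupied by the local component, so its inverse supplies the contrast called for in Remark~\ref{rem:why}.

\smallskip\noindent\textbf{Step 4 (block $I_3$).} Let $\bPi_k=\bI-\otimes_{l\ne k}\wh\bP_l$. The local loading estimator $\wh\bB_k$ is $\sqrt{p_k}$ times the $u_k$ leading eigenvectors of
$\sum_{t\in I_3}\mat_k(\cX_t)\bQ_{\mk}\bPi_k\bQ_{\mk}^\T\mat_k(\cX_t)^\T$.

\subsection{Estimation of the core factors and components}

For any $t\in[T]$, regress $\vec(\cX_t)$ on the columns of $(\otimes_k\wh\bA_k,\ \otimes_k\wh\bB_k)$ by least squares. The two groups of coefficients are $\wh\bg_t$ and $\wh\bff_t$. The corresponding fitted values, folded back into tensors, are $\wh\cX_{G,t}$ and $\wh\cX_{F,t}$.

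\section{Assumptions and Theoretical Results}\label{sec:theory}

\subsection{Main assumptions}

We consider sequences of models with $\min(T,p_1,\dots,p_K)\to\infty$. The angles in \eqref{eq:angles} may vary arbitrarily along the sequence. The constants $c,C>0$ are fixed, and conditions involving a block $I$ are imposed on each of $I_1,I_2,I_3$.

\begin{assumption}[Loading matrices]\label{a:load}
The order $K\ge2$ and the factor numbers $r_k,u_k\ge1$ are fixed. For each $k$, $\bA_k^\T\bA_k=p_k\bI$ and $\bB_k^\T\bB_k=p_k\bI$.
\end{assumption}

\begin{assumption}[Core factors]\label{a:fac}\leavevmode
\begin{enumerate}
\item $\E\|\bg_t\|^2+\E\|\bff_t\|^2+\E\|\bz_t\|^2\le C$ for all $t$.
\item W.p.a.1, $T_0^{-1}\sum_{t\in I}(\bb^\T\bff_t+\ba^\T\bg_t)^2\ge c^2\|\bb\|^2$ for all $\ba$ and $\bb$.
\item W.p.a.1, $\sigma_{r_k}\{\mat_k(\cG^z)\}\ge c$ for all $k\in[K]$.
\item $\|\cF^z\|_F=\cO_P(T^{-1/2})$.
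\end{enumerate}
\end{assumption}

\begin{assumption}[Idiosyncratic noise]\label{a:noise}
For all deterministic unit vectors $\bv\in\R^p$, all $t$ and all $k\in[K]$:
\begin{enumerate}
\item $\E(\bv^\T\be_t)^2\le C$;
\item $\E\|T_0^{-1/2}\sum_{t\in I}(\bv^\T\be_t)\bz_t\|^2\le C$;
\item $\|\mat_k(\cE)\|=o_P(1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Dependence across blocks]\label{a:mix}
Let $\Xi_b=(\bg_t,\bff_t,\be_t,\bz_t)_{t\in I_b}$. The total variation distance between the law of $(\Xi_1,\Xi_2,\Xi_3)$ and the product of its three marginals tends to zero.
\end{assumption}

\begin{assumption}[Dependence within the thread]\label{a:within}
For all $k\in[K]$ and deterministic unit vectors $\bv,\bw$, we have $\E\|T_0^{-1/2}\sum_{t\in I}\{\bv^\T\mat_k(\cE_t)\bw\}\bff_t\|^2\le C$.
\end{assumption}

Compared with \cite{Cen25}, we drop the orthogonality $\bA_k^\T\bB_k=\zero$, the bound on the loading entries, and the requirement that the global factor be correlated with every other thread. Assumptions~\ref{a:fac}(a,c,d) and \ref{a:noise}(a,c) are blockwise versions of properties assumed or derived there. Assumption~\ref{a:within} corresponds to Assumption~6(a) there, and is not used for the global loadings.

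Three conditions go beyond those of \cite{Cen25}. Assumption~\ref{a:fac}(b) requires the local factor to keep a nonsingular covariance after regression on the global factor. Its population version is weaker than the conditions of \cite{Liu26}, where the two are uncorrelated and the local covariance is nonsingular. Assumption~\ref{a:noise}(b) asks for all unit vectors what Assumption~5(b) of \cite{Cen25} asks for coordinate vectors. Assumption~\ref{a:mix} holds whenever the $\beta$-mixing coefficient at lag $T_0$ tends to zero, at any speed. Section~\ref{sec:prim} gives sufficient conditions.

For very small angles, the rate also depends on how well the noise concentrates. Let $\zeta\in[1/T,1]$ be any sequence such that, for all $k\in[K]$ and deterministic unit vectors $\bw$,
\begin{equation}\label{eq:zeta}
\E\Big\|\frac1{T_0}\sum_{t\in I}\mat_k(\cE_t)\bw\bw^\T\mat_k(\cE_t)^\T\Big\|\le C(1+\zeta p_k).
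\end{equation}
This is no extra restriction, since $\zeta=1$ is valid by Assumption~\ref{a:noise}(a). For weakly dependent Gaussian noise, $\zeta=1/T$ is valid (Claim~\ref{claim}). The estimators do not use $\zeta$.

\subsection{Theoretical results}

Recall that $q_k=\max_{j\ne k}p_j$. With the convention $1/0=\infty$, define
\[
\psi_k(\gamma,\theta,\zeta)=\frac1{Tp_{\mk}}+\frac1T\min\Big\{\gamma^2,\ \frac1{p\theta^2}+\frac{\zeta q_k}{p^2\theta^4}\Big\}.
\]

\begin{theorem}[Rate of the global loading estimator]\label{t:global}
Under Assumptions~\ref{a:load}--\ref{a:mix}, for each $k\in[K]$ there is an orthogonal matrix $\bH_{A,k}$ such that
\[
\frac1{p_k}\big\|\wh\bA_k-\bA_k\bH_{A,k}\big\|_F^2=\cO_P\big\{\psi_k(\gamma_k,\theta_{\mk},\zeta)\big\}.
\]
The right side is always $\cO_P(1/T)$. If $\theta_{\mk}^2\gtrsim1/p_k$, it is $\cO_P\{1/(Tp_{\mk})\}$, whatever the value of $\zeta$.
\end{theorem}

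The theorem covers loading spaces that intersect or coincide, in which case the local loadings need not even be identified. We next show that none of the terms in \eqref{eq:intro} can be removed.

For $\gamma,\theta\in[0,1]$, let $\mathfrak M_k(\gamma,\theta)$ be the following class of models. In every thread, all factor numbers equal one, the loadings are normalized as in Assumption~\ref{a:load} with entries bounded by $3$, and the noise entries are i.i.d.\ $\cN(0,1)$ and independent of everything else. The factors are centered Gaussian and i.i.d.\ over time, with variances in $[1,7]$. The global factors of different threads are perfectly correlated. The local factors are independent of each other and of the global factors. Finally, $\gamma_k\le\gamma$ and $\theta_{\mk}\ge\theta$ in the thread of interest.

\begin{theorem}[Minimax lower bound]\label{t:lower}
There is an absolute constant $c_0>0$ such that, for all $K\ge2$, $T\ge1$, $p_1,\dots,p_K\ge3$ and $\gamma,\theta\in[0,1]$,
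\[
\inf_{\wt\bA}\ \sup_{\mathfrak M_k(\gamma,\theta)}\P\big\{\cD^2(\wt\bA,\bA_k)\ge c_0\,\psi_k(\gamma,\theta,1/T)\big\}\ge\frac18 .
\]
The infimum is over all estimators based on all threads, and the other threads may have any orders and dimensions. Over the models in $\mathfrak M_k(1,1)$ with $\bA_j^\T\bB_j=0$ for all $j$, the same holds with $1/(Tp_{\mk})$ in place of $\psi_k$.
\end{theorem}

Every sequence of models in $\mathfrak M_k(\gamma,\theta)$ satisfies our assumptions with $\zeta=1/T$. Hence Theorem~\ref{t:global} holds uniformly over the class, and \eqref{eq:intro} is the minimax rate. It is of order $1/(Tp_{\mk})$ if and only if
\[
\min\{p_{\mk}\gamma^2,\ 1/(p_k\theta^2)\}=\cO(1).
\]
Since the lower bound uses perfectly correlated global factors, pooling a common factor across threads cannot improve the rate.

\begin{remark}[Four regimes]
Let $K=2$, $p_1=p_2=d\ge T$ and $\gamma=1$. As $\theta^2$ decreases through the thresholds $d^{-1}$, $(Td)^{-1}$ and $(Td^3)^{-1/2}$, the minimax rate is successively
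\[
\frac1{Td},\qquad\frac1{Td^2\theta^2},\qquad\frac1{T^2d^3\theta^4},\qquad\frac1T .
\]
In the third regime, the angle between the global and local spaces in the other mode is below the best possible accuracy for estimating them. It still yields a gain over $1/T$.
\end{remark}

\begin{theorem}[Rate of the local loading estimator]\label{t:local}
Let Assumptions~\ref{a:load}--\ref{a:within} hold, and suppose that $\theta_j\ge c$ for at least two modes $j$. Then for each $k\in[K]$ there is an orthogonal matrix $\bH_{B,k}$ such that
\[
\frac1{p_k}\big\|\wh\bB_k-\bB_k\bH_{B,k}\big\|_F^2=\cO_P\Big(\frac1{Tp_{\mk}}+\frac{\zeta^2}{p_{\mk}^2}+\frac1{p^2}\Big).
\]
\end{theorem}

\begin{theorem}[Rates of the core factor and component estimators]\label{t:comp}
Under the conditions of Theorem~\ref{t:local}, let $\delta^2=1/p+\sum_k\{1/(Tp_{\mk})+\zeta^2/p_{\mk}^2\}$. For each $t\in[T]$,
\begin{align*}
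\|\wh\bg_t-(\otimes_k\bH_{A,k}^\T)\bg_t\|^2+\|\wh\bff_t-(\otimes_k\bH_{B,k}^\T)\bff_t\|^2&=\cO_P(\delta^2),\\
p^{-1}\|\wh\cX_{G,t}-\cX_{G,t}\|_F^2+p^{-1}\|\wh\cX_{F,t}-\cX_{F,t}\|_F^2&=\cO_P(\delta^2).
\end{align*}
\end{theorem}

The terms in $\zeta$ can be dropped when $\zeta\le T^{-1/2}$, which a fourth-moment condition ensures (Claim~\ref{claim}). The local rate is then $1/(Tp_{\mk})+1/p^2$, against $1/(Tp_{\mk})+1/(Tp_k)+1/p_k^2$ in Theorem~3 of \cite{Cen25}. The component rate is $1/p+\sum_k1/(Tp_{\mk})$, against $1/p+1/T+\sum_k1/p_k^2$ in Theorem~4 there.

\begin{remark}[One separated mode is not enough for the local loadings]
Take $K=2$, one factor of each kind, $\bA_1^\T\bB_1=0$ and $\bB_2=\bA_2$. Then
$g_t\bA_1\bA_2^\T+f_t\bB_1\bA_2^\T=(g_t-f_t)\bA_1\bA_2^\T+f_t(\bA_1+\bB_1)\bA_2^\T$.
If the left representation satisfies our assumptions, so does the right one after normalization. Their local loading spaces and components differ.
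\end{remark}

\section{Further Discussion}\label{sec:further}

\subsection{The original estimator under orthogonality}

Under orthogonality, the error term in Remark~\ref{rem:why} vanishes. This leads to a better bound for the estimator $\check\bA_k$ itself. Here $I=[T]$, and all weights $w_n$ equal $(\sum_{n\ne m}p^{(n)})^{-1/2}$.

\begin{theorem}\label{t:orig}
Let Assumptions~\ref{a:load}, \ref{a:fac}(a,c,d) and \ref{a:noise}(a) hold with $I=[T]$. Suppose that $\|\cE^z\|_F=\cO_P(T^{-1/2})$ and $\bA_j^\T\bB_j=\zero$ for all $j$. Then, for some orthogonal $\bH$,
\[
\frac1{p_k}\|\check\bA_k-\bA_k\bH\|_F^2=\cO_P\Big\{\frac1{T+p_{\mk}}+\frac1{T(T+p_k)}\Big\}.
\]
If Assumption~\ref{a:noise}(b) also holds, the rate is $\cO_P\{1/(Tp_{\mk})+1/(T^2p_k)\}$.
\end{theorem}

The hypotheses of the first statement follow from Assumptions~1--5 of \cite{Cen25}; see Lemmas~1 and 3 there and their proofs. So the rate $1/T$ improves with no additional assumption whenever $T=o(p_{\mk})$.

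\subsection{How the noise and dependence conditions can be met}\label{sec:prim}

\begin{claim}\label{claim}
Suppose that $(\be_t)$ is independent of $(\bz_t)$, that $\E\|\bz_t\|^2\le C$, and that $(\be_1^\T,\dots,\be_T^\T)^\T$ has mean zero and a covariance matrix of bounded spectral norm. Then Assumption~\ref{a:noise}(a,b) holds. If the entries of the matrix in \eqref{eq:zeta} have variances $\cO(1/T)$ uniformly, then $\zeta=T^{-1/2}$ is valid. If the noise is jointly Gaussian, then $\zeta=1/T$ is valid. In both cases Assumption~\ref{a:noise}(c) holds.
\end{claim}

The covariance condition is implied by Assumption~4(b) of \cite{Cen25}. For Assumption~\ref{a:mix}, suppose that the variables at time $t$ are functions of the current values of $N$ independent stationary Gaussian AR(1) series, with coefficients at most $\varphi<1$ in modulus. By the Markov property, the Kullback--Leibler divergence between the two laws in that assumption is at most $-N\log(1-\varphi^{2T_0})$. By Pinsker's inequality, $\log N=o(T)$ is then sufficient.

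\section{Conclusion}\label{sec:conc}

Global loadings in a multi-order tensor factor model can be estimated as accurately, in order, as if the local component were absent. Neither orthogonality nor a common global factor is needed. The rate deteriorates only when the two loading spaces nearly meet in every other mode, and \eqref{eq:intro} describes this loss exactly. Our results concern rates for pervasive factors with known factor numbers. We have not optimized the constants lost to sample splitting, and we report no numerical experiments. Weak factors and limiting distributions are natural next questions.

\appendix
\section{Proof of theorems and auxiliary results}

The loading estimators are functions of $(\Xi_1,\Xi_2,\Xi_3)$. By Assumption~\ref{a:mix}, replacing the joint law by the product of its marginals changes all probabilities by $o(1)$. The other assumptions, as used for the loadings, concern one block at a time. We therefore treat the three blocks as independent in Lemmas~\ref{l:R}--\ref{l:iter} and in the proofs of Theorems~\ref{t:global} and \ref{t:local}. Lemmas~\ref{l:basic}--\ref{l:iter} are under Assumptions~\ref{a:load}--\ref{a:noise}. Throughout, $\eta_j^2=(1+\zeta p_j)/p$, which tends to zero.

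\subsection{Lemmas with their proofs}

The first lemma collects standard facts. Part~(b) is a one-sided bound in the spirit of \cite{CaiZhang18}.

\begin{lemma}\label{l:pert}
Let $\bY=\bS+\bN$, where $\bS$ has rank at most $s$, and let $\wh\bL=\SV_s(\bY)$.
\begin{enumerate}
\item In both the spectral and the Frobenius norm, $\|\bP_{\wh\bL}^\perp\bY\|\le\|\bN\|$ and $\|\bP_{\wh\bL}^\perp\bS\|\le2\|\bN\|$.
\item If $\sigma_s(\bS)>3\|\bN\|$, then $\cD(\wh\bL,\bS)\le3\sigma_s(\bS)^{-2}\big(\|\bN\bS^\T\|+\|\bN\|\,\|\bP_{\bS}\bN\|\big)$.
\item If $\bL$ and $\bL'$ each have $s$ orthonormal columns, then $\cD(\bL,\bL')=\|\bP_{\bL}^\perp\bL'\|$, and $\|\bL'-\bL\bH\|_F^2\le2s\,\cD^2(\bL,\bL')$ for some orthogonal $\bH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(a) holds because $\bP_{\wh\bL}\bY$ is a best rank-$s$ approximation of $\bY$. Part~(c) follows from the singular value decomposition of $\bL^\T\bL'$. For (b), note that
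\[
\bP_{\bS}^\perp\bY\bY^\T\wh\bL=\bP_{\bS}^\perp\bN(\bS^\T+\bN^\T\bP_{\bS}+\bN^\T\bP_{\bS}^\perp)\wh\bL .
\]
The left side has norm at least $\sigma_s(\bY)^2\|\bP_{\bS}^\perp\wh\bL\|$. The right side has norm at most $\|\bN\bS^\T\|+\|\bN\|\|\bP_{\bS}\bN\|+\|\bN\|^2\|\bP_{\bS}^\perp\wh\bL\|$. By Weyl's inequality, $\sigma_s(\bY)^2-\|\bN\|^2\ge\sigma_s(\bS)^2/3$, and (b) follows.
\end{proof}

\begin{lemma}\label{l:basic}
The following hold on each block.
\begin{enumerate}
\item W.p.a.1, $T_0^{-1}\sum_t\|\bM\bff_t+\bM'\bg_t\|^2\ge c^2\|\bM\|_F^2$ for all $\bM,\bM'$. In particular, $\|\cF\times_{l=1}^K\bM_l\|_F\ge c\prod_l\|\bM_l\|_F$ for all $\bM_1,\dots,\bM_K$.
\item If $\bL$ is independent of the block and has at most $d$ columns, all orthonormal, then $\|\mat_0(\cE)\bL\|_F^2\lp d/p$ and $\|\mat_0(\cE^z)\bL\|_F^2\lp d/(Tp)$.
\item If $(\bL_l)_{l\ne j}$ is independent of the block and each $\bL_l$ has a bounded number of orthonormal columns, then $\|\mat_j(\cE\times_{l\ne j}\bL_l^\T)\|\lp\eta_j$.
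\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Assumption~\ref{a:fac}(b) to each row of $(\bM,\bM')$. For (b), condition on $\bL$, apply Assumption~\ref{a:noise}(a) or (b), respectively, to each column, and use Markov's inequality. For (c), do the same with \eqref{eq:zeta} and the columns of $\otimes_{l\ne j}\bL_l$.
\end{proof}

\begin{lemma}\label{l:R}
For each $j\in[K]$, $\|\bP_{\bR_j}^\perp\bU_j\|+\|\bP_{\bR_j}^\perp\bV_j\|=o_P(1)$.
\end{lemma}

\begin{proof}
We work on $I_1$. The global part of $\mat_j(\cY^z)$ has column space $\col(\bU_j)$ and $r_j$th singular value at least $c$ w.p.a.1. The remainder has norm at most $\|\cF^z\|_F+\|\cE^z\|_F\lp T^{-1/2}$, by Lemma~\ref{l:basic}(b) with $\bL=\bI_p$. Lemma~\ref{l:pert}(a) gives $\|\bP_{\bR_j}^\perp\bU_j\|\lp T^{-1/2}$.

Next, $\mat_j(\cS)$ has rank at most $r_j+u_j$. Hence Lemma~\ref{l:pert}(a) and Assumption~\ref{a:noise}(c) give $\|\cS\times_j\bP_{\bR_j}^\perp\|_F=o_P(1)$. By Lemma~\ref{l:basic}(a), this quantity is at least $c\|\bP_{\bR_j}^\perp\bV_j\|_F$.
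\end{proof}

By Lemma~\ref{l:R}, the matrices $\bar\bU_l=\bR_l^\T\bU_l$ and $\bar\bV_l=\bR_l^\T\bV_l$ satisfy $\bar\bU_l^\T\bar\bU_l=\bI+o_P(1)$ and $\bar\bV_l^\T\bar\bV_l=\bI+o_P(1)$. On $I_2$, define $\cS_{(j)}$ and $\cE_{(j)}$ in the same way as $\cY_{(j)}$. Let $\bJ_j=(\bU_j,\bV_j)$. Since the $\bR_l$ are independent of this block, Lemma~\ref{l:basic}(b,c) gives
\begin{equation}\label{eq:noise2}
\begin{gathered}
\|\cE_{(j)}\|_F^2\lp\frac{p_j}p,\qquad \|\cE_{(j)}^z\|_F^2\lp\frac{p_j}{Tp},\qquad \|\mat_j(\cE_{(j)})\|\lp\eta_j,\\
\|\bP_{\bJ_j}\mat_j(\cE_{(j)})\|+\|\bP_{\bJ_j}\mat_j(\cE_{(j)}^z)\|\lp p^{-1/2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{l:Q}
For each $j\in[K]$, $\|\bP_{\bQ_j}^\perp\bU_j\|^2\lp p_j/(Tp)$ and $\|\bP_{\bQ_j}^\perp\bV_j\|^2\lp p_j/p$.
\end{lemma}

\begin{proof}
The matrix $\mat_0(\cS_{(j)})$ has rank at most $r+u$, and $\col(\bPhi)\supseteq\col(\bPhi_j)$. By Lemma~\ref{l:pert}(a),
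\begin{equation}\label{eq:Phi}
\|\cY_{(j)}\times_0\bP_{\bPhi}^\perp\|_F\le\|\cE_{(j)}\|_F,\qquad \|\cS_{(j)}\times_0\bP_{\bPhi}^\perp\|_F\le2\|\cE_{(j)}\|_F .
\end{equation}
By \eqref{eq:Q}, $\cY_{(j)}\times_0\bP_{\bPhi}\times_j\bP_{\bQ_j}^\perp=0$. Therefore $\|\cY_{(j)}\times_j\bP_{\bQ_j}^\perp\|_F\le\|\cE_{(j)}\|_F$, and so $\|\cS_{(j)}\times_j\bP_{\bQ_j}^\perp\|_F\le2\|\cE_{(j)}\|_F$. Lemma~\ref{l:basic}(a) and \eqref{eq:noise2} now give the bound for $\bV_j$.

For $\bU_j$, write $\bY=\mat_j(\cY_{(j)}^z)=\bU_j\bC+\bV_j\bD+\mat_j(\cE_{(j)}^z)$, where
\[
\bC=\mat_j(\cG^z\times_{l\ne j}\bar\bU_l),\qquad \bD=\mat_j(\cF^z\times_{l\ne j}\bar\bV_l).
\]
Here $\sigma_{r_j}(\bC)\ge c-o_P(1)$ and $\|\bD\|\lp T^{-1/2}$. Let $\bO$ hold the $r_j$ leading right singular vectors of $\bY$. Then $\sigma_{r_j}(\bC\bO)\ge\sigma_{r_j}(\bY)-o_P(1)\ge c-o_P(1)$. The columns of
\begin{equation}\label{eq:Ustar}
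\bY\bO(\bC\bO)^{-1}=\bU_j+\bV_j\bD_1+\bN_1
\end{equation}
lie in $\col(\bQ_j)$, where $\bD_1=\bD\bO(\bC\bO)^{-1}$ and $\bN_1=\mat_j(\cE_{(j)}^z)\bO(\bC\bO)^{-1}$. By \eqref{eq:noise2},
\begin{equation}\label{eq:N1}
\|\bD_1\|\lp T^{-1/2},\qquad \|\bN_1\|^2\lp p_j/(Tp),\qquad \|\bP_{\bJ_j}\bN_1\|\lp p^{-1/2}.
\end{equation}
Multiplying \eqref{eq:Ustar} by $\bP_{\bQ_j}^\perp$ gives $\|\bP_{\bQ_j}^\perp\bU_j\|\le\|\bP_{\bQ_j}^\perp\bV_j\|\|\bD_1\|+\|\bN_1\|$, which proves the lemma.
\end{proof}

The next lemma shows that $\col(\bQ_j)$ contains an exact contrast between the global and local loadings. This holds even when $\theta_j$ is much smaller than the errors in Lemma~\ref{l:Q}.

\begin{lemma}\label{l:dual}
Let $j\ne k$, and suppose that $p_{\mk}\gamma_k^2\to\infty$ and $p\theta_j^2\to\infty$. Then w.p.a.1 there is a matrix $\bW_j$ with columns in $\col(\bQ_j)$ such that
\[
\bU_j^\T\bW_j=\bI_{r_j},\qquad \bV_j^\T\bW_j=\zero,\qquad \|\bW_j\|^2\lp\frac1{\theta_j^2}+\frac{\zeta p_j}{p\theta_j^4}.
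\]
\end{lemma}

\begin{proof}
We first show that $\bPhi$ retains enough of the local factor. The leading singular vectors $\ba,\bb$ of $\bP_{\bU_k}^\perp\bV_k$ satisfy $\ba^\T\bU_k=\zero$ and $\ba^\T\bV_k=\gamma_k\bb^\T$. Thus $\cS_{(k)}\times_k\ba^\T=\gamma_k\,\cF\times_k\bb^\T\times_{l\ne k}\bar\bV_l$. By \eqref{eq:noise2} and \eqref{eq:Phi} for mode $k$,
\[
\|\cF\times_k\bb^\T\times_0\bP_{\bPhi}^\perp\|_F\lp(p_{\mk}\gamma_k^2)^{-1/2}\to0 .
\]
With Lemma~\ref{l:basic}(a), we obtain, uniformly over unit vectors $\bx\in\R^{u_j}$,
\begin{equation}\label{eq:visible}
\|\cF\times_j\bx^\T\times_0\bPhi^\T\|_F\ge\|\cF\times_j\bx^\T\times_k\bb^\T\times_0\bP_{\bPhi}\|_F\ge c-o_P(1).
\end{equation}

Split $\mat_j(\cY_{(j)}\times_0\bPhi^\T)=\bU_j\bM_1+\bV_j\bM_2+\bN$ into its global, local and noise parts. Then $\|\bM_1\|\le\|\cG\|_F\lp1$, and $\sigma_{u_j}(\bM_2)\ge c-o_P(1)$ by \eqref{eq:visible}. Multiplying on the right by $\bM_2^+$ shows that $\col(\bQ_j)$ contains the columns of
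\[
\bU_j\bD_2+\bV_j+\bN_2,\qquad \bD_2=\bM_1\bM_2^+,\quad \bN_2=\bN\bM_2^+ .
\]
The matrix $\bN_2$ is $\mat_j(\cE_{(j)})$ multiplied on the right by a matrix of norm $\cO_P(1)$. So \eqref{eq:noise2} gives $\|\bN_2\|\lp\eta_j$ and $\|\bP_{\bJ_j}\bN_2\|\lp p^{-1/2}$, although $\bPhi$ depends on the noise.

Write $\bJ=\bJ_j$. Together with \eqref{eq:Ustar}, $\col(\bQ_j)$ contains the columns of
\[
\bJ\begin{pmatrix}\bI&\bD_2\\\bD_1&\bI\end{pmatrix}+(\bN_1,\bN_2).
\]
Since $\|\bD_1\|=o_P(1)$ and $\|\bD_2\|\lp1$, the block matrix has an inverse of norm $\cO_P(1)$. Using \eqref{eq:N1} and $\zeta\ge1/T$, we conclude that
\[
\col(\bJ+\bDel)\subseteq\col(\bQ_j)\quad\text{for some $\bDel$ with}\quad\|\bDel\|\lp\eta_j,\quad\|\bP_{\bJ}\bDel\|\lp p^{-1/2}.
\]

The smallest eigenvalue of $\bJ^\T\bJ$ is $1-\|\bU_j^\T\bV_j\|\ge\theta_j^2/2$. Hence $\|\bJ^+\bDel\|=\|\bJ^+\bP_{\bJ}\bDel\|\lp(p\theta_j^2)^{-1/2}\to0$. As $\bJ+\bDel=\bJ(\bI+\bJ^+\bDel)+\bP_{\bJ}^\perp\bDel$, we may define
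\[
\bW=(\bJ+\bDel)(\bI+\bJ^+\bDel)^{-1}(\bJ^\T\bJ)^{-1}=\bJ(\bJ^\T\bJ)^{-1}+\bP_{\bJ}^\perp\bDel(\bI+\bJ^+\bDel)^{-1}(\bJ^\T\bJ)^{-1}.
\]
Its columns lie in $\col(\bQ_j)$, it satisfies $\bJ^\T\bW=\bI$, and $\|\bW\|^2\lp\theta_j^{-2}+\eta_j^2\theta_j^{-4}$. Take $\bW_j$ to be its first $r_j$ columns, and note that $1/(p\theta_j^4)\le\theta_j^{-2}$ eventually.
\end{proof}

From now on, let $\wt\bU_l=\bQ_l^\T\bU_l$ and $\wt\bV_l=\bQ_l^\T\bV_l$. Both have norm at most one, and by Lemma~\ref{l:Q},
\begin{equation}\label{eq:gram}
(\wt\bU_l,\wt\bV_l)^\T(\wt\bU_l,\wt\bV_l)=\bJ_l^\T\bJ_l+o_P(1).
\end{equation}
For fixed $k$, call a random matrix $\bW_*$ \emph{admissible} if $\wt\bU_{\mk}^\T\bW_*=\bI$ w.p.a.1 and $\|\wt\bV_{\mk}^\T\bW_*\|\lp1$. By \eqref{eq:gram}, $\bW_0=\otimes_{l\ne k}(\wt\bU_l^+)^\T$ is admissible and $\|\bW_0\|\lp1$. Step~3 does as well as any admissible contrast, without having to find it.

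\begin{lemma}\label{l:iter}
For every admissible $\bW_*$,
\[
\|\wh\bP_k-\bP_{\wt\bU_k}\|\lp T^{-1/2}\big(\gamma_k\|\wt\bV_{\mk}^\T\bW_*\|_F+p^{-1/2}\|\bW_*\|_F\big).
\]
\end{lemma}

\begin{proof}
Let $\bP_*=\bP_{\wt\bU_k}$, $\nu=p^{-1/2}$ and $\wt\gamma=\|\bP_*^\perp\wt\bV_k\|$. Since $\wt\bV_k=\wt\bU_k\bU_k^\T\bV_k+\bQ_k^\T\bP_{\bU_k}^\perp\bV_k$, we have $\wt\gamma\le\gamma_k$. On $I_3$,
\[
\bY_t=\wt\bU_k\mat_k(\cG_t)\wt\bU_{\mk}^\T+\wt\bV_k\mat_k(\cF_t)\wt\bV_{\mk}^\T+\bN_t,\qquad
\bOm_i=\wt\bU_k\bC_i\wt\bU_{\mk}^\T+\wt\bV_k\bD_i\wt\bV_{\mk}^\T+\bN_i^z ,
\]
where $\bC_i$, $\bD_i$ and $\bN_i^z$ are the averages of $z_{t,i}\mat_k(\cG_t)$, $z_{t,i}\mat_k(\cF_t)$ and $z_{t,i}\bN_t$. The matrix $\otimes_l\bQ_l$ is independent of this block and has boundedly many columns. So Assumption~\ref{a:fac}(c,d) and Lemma~\ref{l:basic}(b) give, w.p.a.1,
\begin{equation}\label{eq:small}
\sum_i\bC_i\bC_i^\T\succeq c^2\bI,\quad \sum_i\|\bD_i\|_F^2\lp\frac1T,\quad \frac1{T_0}\sum_t\|\bN_t\|_F^2\lp\nu^2,\quad \sum_i\|\bN_i^z\|_F^2\lp\frac{\nu^2}T .
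\end{equation}
For a projection $\bP$ of rank $r_k$ and a matrix $\bW$, define
\begin{gather*}
\epsilon(\bP)=\|\bP-\bP_*\|,\qquad \kappa(\bW)=\wt\gamma\|\wt\bV_{\mk}^\T\bW\|_F+\nu\|\bW\|_F,\qquad
\ell(\bP,\bW)^2=\sum_i\|\bP^\perp\bOm_i\bW\|_F^2,\\
\rho(\bP,\bW)^2=\tr\{\bW^\T\bGam(\bP)\bW\}=\frac1{T_0}\sum_t\|\bP^\perp\bY_t\bW\|_F^2+\nu^2\|\bW\|_F^2 .
\end{gather*}
We claim the following four inequalities. Their $\cO_P(1)$ factors, and the events on which they hold, do not depend on $\bP$ or $\bW$.
\begin{align}
\ell(\bP_*,\bW)&\lp T^{-1/2}\kappa(\bW),\label{i1}\\
\kappa(\bW)&\lp\rho(\bP,\bW)\qquad\text{if }\epsilon(\bP)\le(\wt\gamma+\nu)/2,\label{i2}\\
\rho(\bP,\bW_*)&\lp\epsilon(\bP)+\kappa(\bW_*),\label{i3}\\
\epsilon(\bP)&\lp\ell(\bP,\bW_*)+T^{-1/2}\kappa(\bW_*).\label{i4}
\end{align}
Inequality \eqref{i1} follows from $\bP_*^\perp\wt\bU_k=\zero$ and \eqref{eq:small}.

For \eqref{i2}, first note that $\nu\|\bW\|_F\le\rho(\bP,\bW)$. By Lemma~\ref{l:basic}(a) and \eqref{eq:small},
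\[
c\|\bP^\perp\wt\bV_k\|_F\|\wt\bV_{\mk}^\T\bW\|_F\le\Big\{\frac1{T_0}\sum_t\|\bP^\perp(\bY_t-\bN_t)\bW\|_F^2\Big\}^{1/2}\lp\rho(\bP,\bW).
\]
Also $\wt\gamma\le\|\bP^\perp\wt\bV_k\|+\epsilon(\bP)$, so the condition on $\epsilon(\bP)$ gives $\wt\gamma\le2\|\bP^\perp\wt\bV_k\|+\nu$. This proves \eqref{i2}.

Inequality \eqref{i3} follows from admissibility, Assumption~\ref{a:fac}(a) and \eqref{eq:small}, because $\|\bP^\perp\wt\bU_k\|\le\epsilon(\bP)$ and $\|\bP^\perp\wt\bV_k\|\le\wt\gamma+\epsilon(\bP)$.

For \eqref{i4}, the global part of $\bP^\perp\bOm_i\bW_*$ is $\bP^\perp\wt\bU_k\bC_i$. By Lemma~\ref{l:pert}(c) and \eqref{eq:small},
\[
c\,\sigma_{r_k}(\wt\bU_k)\,\epsilon(\bP)\le\Big(\sum_i\|\bP^\perp\wt\bU_k\bC_i\|_F^2\Big)^{1/2}\lp\ell(\bP,\bW_*)+T^{-1/2}\{\epsilon(\bP)+\kappa(\bW_*)\}.
\]
Since $\sigma_{r_k}(\wt\bU_k)=1-o_P(1)$, the term $T^{-1/2}\epsilon(\bP)$ can be absorbed into the left side.

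Now write $\epsilon_s=\epsilon(\bP_s)$ and $\bGam_s=\bGam(\bP_s)$. The projection $\bP_0$ minimizes $\ell(\cdot,\bI)$, so $\ell(\bP_0,\bW_0)\le\|\bW_0\|\,\ell(\bP_*,\bI)$. By \eqref{i1}, and \eqref{i4} for $\bW_0$,
\begin{equation}\label{eq:start}
\epsilon_0\lp T^{-1/2}(\wt\gamma+\nu).
\end{equation}
By \eqref{eq:iter}, $\bP_{s+1}$ minimizes $\ell(\cdot,\bGam_s^{-1/2})$. If $\epsilon_s\le(\wt\gamma+\nu)/2$, then \eqref{i1} and \eqref{i2} yield
\begin{align*}
\ell(\bP_{s+1},\bW_*)&\le\ell(\bP_{s+1},\bGam_s^{-1/2})\,\|\bGam_s^{1/2}\bW_*\|\le\ell(\bP_*,\bGam_s^{-1/2})\,\rho(\bP_s,\bW_*)\\
&\lp T^{-1/2}\rho(\bP_s,\bGam_s^{-1/2})\,\rho(\bP_s,\bW_*).
\end{align*}
Here $\rho(\bP_s,\bGam_s^{-1/2})^2$ equals the number of columns of $\bQ_{\mk}$, which is bounded. With \eqref{i3} and \eqref{i4}, we find $\Lambda=\cO_P(1)$ such that, w.p.a.1 and for all $s$ simultaneously,
\begin{equation}\label{eq:contract}
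\epsilon_s\le(\wt\gamma+\nu)/2\quad\Longrightarrow\quad\epsilon_{s+1}\le\Lambda T^{-1/2}\{\epsilon_s+\kappa(\bW_*)\}.
\end{equation}
Apply this first to $\bW_0$, for which $\kappa(\bW_0)\lp\wt\gamma+\nu$. By \eqref{eq:start} and induction, w.p.a.1 the premise of \eqref{eq:contract} holds for every $s$. Then apply it to the given $\bW_*$. On the event $\Lambda T^{-1/2}\le1/2$,
\[
\epsilon_{s_*}\le2^{-s_*}\epsilon_0+2\Lambda T^{-1/2}\kappa(\bW_*).
\]
Finally, $2^{-s_*}\epsilon_0\lp T^{-1/2}/p$, while $\kappa(\bW_*)\ge\nu$ because $\wt\bU_{\mk}^\T\bW_*=\bI$ forces $\|\bW_*\|\ge1$.
\end{proof}

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem~\ref{t:global}]
Since $\bU_k=\bP_{\bQ_k}^\perp\bU_k+\bQ_k\wt\bU_k$, Lemmas~\ref{l:pert}(c) and \ref{l:Q} give
\[
\cD(\wh\bA_k,\bA_k)\le\|\bP_{\bQ_k}^\perp\bU_k\|+\|\wh\bP_k^\perp\wt\bU_k\|\lp(Tp_{\mk})^{-1/2}+\|\wh\bP_k-\bP_{\wt\bU_k}\| .
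\]
Lemma~\ref{l:iter} with $\bW_*=\bW_0$ therefore shows that
\begin{equation}\label{eq:first}
\cD^2(\wh\bA_k,\bA_k)\lp\frac1{Tp_{\mk}}+\frac{\gamma_k^2}T .
\end{equation}
A sequence of random variables is tight if each of its subsequences has a tight subsequence. We may thus assume that $\theta_{\mk}=\theta_j$ for a fixed $j\ne k$, and that each of $p_{\mk}\gamma_k^2$ and $p\theta_j^2$ either is bounded or diverges.

If $p_{\mk}\gamma_k^2$ is bounded, then \eqref{eq:first} is of order $1/(Tp_{\mk})$. If $p\theta_j^2$ is bounded, then $\gamma_k^2\le1\lesssim1/(p\theta_j^2)$, so \eqref{eq:first} is of order $\psi_k$. If both diverge, take $\bW_j$ from Lemma~\ref{l:dual}, and let $\bW_*$ be $\bW_0$ with its $j$th Kronecker factor replaced by $\bQ_j^\T\bW_j$. Because $\bQ_j\bQ_j^\T\bW_j=\bW_j$, we have $\wt\bU_{\mk}^\T\bW_*=\bI$ and $\wt\bV_{\mk}^\T\bW_*=\zero$. Lemma~\ref{l:iter} gives
\[
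\cD^2(\wh\bA_k,\bA_k)\lp\frac1{Tp_{\mk}}+\frac{\|\bW_j\|^2}{Tp}\lp\frac1{Tp_{\mk}}+\frac1T\Big(\frac1{p\theta_j^2}+\frac{\zeta q_k}{p^2\theta_j^4}\Big).
\]
Combined with \eqref{eq:first}, this yields $\cD^2(\wh\bA_k,\bA_k)\lp\psi_k$. Lemma~\ref{l:pert}(c) provides $\bH_{A,k}$.

For the last statement, put $y=1/(p_k\theta_{\mk}^2)$. Then $Tp_{\mk}\psi_k\le1+y+\zeta(q_k/p_{\mk})y^2\le1+y+y^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We use the methods of Assouad and Le Cam \citep[Chapter~2]{Tsy09}. It suffices to treat the two summands of $\psi_k$ separately. For each mode $l$, choose three disjoint subsets of $[p_l]$ of size $d_l=\lfloor p_l/3\rfloor\ge p_l/5$. Let $\bx_l,\by_l,\bw_l$ be their indicator vectors, scaled to unit length. All normalized loadings below have entries at most $d_l^{-1/2}$ in modulus, so the entries of $\bA_l$ and $\bB_l$ are at most $\sqrt5$. Let $g_t,f_t$ be i.i.d.\ $\cN(0,1)$. The other threads have fixed loadings and global factor $g_t$.

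\smallskip\emph{The first summand.} Put $d=d_k$ and $\epsilon^2=d/(8Tp)$. Let $\bxi$ be $\by_k$ with the signs of its $d$ nonzero entries chosen independently and uniformly. Set
\[
\bU_k=\sqrt{1-\epsilon^2}\,\bx_k+\epsilon\bxi,\qquad \bU_l=\bx_l,\quad\bV_l=\by_l\quad(l\ne k).
\]
With $\bV_k=\bU_k$ we have $\gamma_k=0$ and $\theta_{\mk}=1$, so the model lies in every $\mathfrak M_k(\gamma,\theta)$. With $\bV_k=\bw_k$ the loadings are orthogonal in all modes. In either case, reveal the factors to the statistician. Flipping one sign gives a Kullback--Leibler divergence of at most
\[
\frac p2\cdot\frac{4\epsilon^2}d\sum_t\E(g_t^2+f_t^2)=\frac12,
\]
and hence a total variation distance of at most $1/2$.

Given $\wt\bA$, estimate the signs of $\bxi$ by those of $\bP_{\wt\bA}\bx_k$, and let $L\le d$ be the number of errors. Each sign is wrong with probability at least $1/4$. Thus $\E L\ge d/4$, and so $\P(L\ge d/8)\ge1/8$. On the support of $\bxi$, the vector $\bP_{\bA_k}\bx_k$ equals $\epsilon\sqrt{1-\epsilon^2}\,\bxi$. It follows that $\cD^2(\wt\bA,\bA_k)\ge\epsilon^2(1-\epsilon^2)L/d$. For some choice of signs, therefore, $\cD^2\ge\epsilon^2/16\ge1/(640\,Tp_{\mk})$ with probability at least $1/8$.

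\smallskip\emph{The second summand.} If $\theta>1/4$ or $\gamma=0$, it is at most a constant times the first. Otherwise choose $j\ne k$ with $p_j=q_k$, and put $d=d_j$ and $\tau=4\theta\le1$. Now let $\bxi$ be $\by_j$ with independent uniform signs. For $\epsilon\in[0,1]$, put $\omega=\epsilon/(1+\epsilon)\le1/2$. In each mode $l\notin\{j,k\}$, take $\bU_l=\bV_l=\bx_l$. In modes $(k,j)$, let $(\cX_{G,t}+\cX_{F,t})/\sqrt p$ be
\begin{equation}\label{eq:path}
(1+\epsilon)g_t(\bx_k+\omega\gamma\by_k)(\bx_j+\omega\tau\bxi)^\T+f_t(\bx_k+\gamma\by_k)(\bx_j+\tau\bxi)^\T .
\end{equation}
After normalizing the loadings, both factor variances lie in $[1,7]$, and
\[
\gamma_k=\frac{\gamma(1-\omega)}{\sqrt{(1+\gamma^2)(1+\omega^2\gamma^2)}}\le\gamma,\qquad
\theta_j=\frac{\tau(1-\omega)}{\sqrt{(1+\tau^2)(1+\omega^2\tau^2)}}\ge\frac\tau4=\theta .
\]
So all these models belong to $\mathfrak M_k(\gamma,\theta)$. With $h_t=f_t+\epsilon g_t$, the matrix \eqref{eq:path} equals
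\begin{equation}\label{eq:path2}
\{(g_t+h_t)\bx_k+\gamma h_t\by_k\}\bx_j^\T+\tau\{h_t\bx_k+\gamma(h_t-\omega g_t)\by_k\}\bxi^\T .
\end{equation}

Reveal $\bg=(g_t)_{t\le T}$ and $\bh=(h_t)_{t\le T}$, but not $\bxi$. Let $\P_\epsilon$ be the joint law of $\bg$, $\bh$ and the data, averaged over $\bxi$. We bound its Fisher information $\mathcal I(\epsilon)$. The law of $\bg$ is free of $\epsilon$. Given $\bg$, we have $\bh\sim\cN(\epsilon\bg,\bI)$, which contributes $\E\|\bg\|^2=T$.

For each $i$ in the support of $\bxi$, take the $i$th mode-$j$ slices of $\cX_1,\dots,\cX_T$. Contract them with $\bx_l$ in the modes $l\notin\{j,k\}$, and with $\bx_k$ or $\by_k$ in mode $k$. This gives a vector in $\R^{2T}$. By \eqref{eq:path2}, given $(\bg,\bh)$ these $d$ vectors are i.i.d.\ with law
\[
\tfrac12\cN(\bmu,\bI)+\tfrac12\cN(-\bmu,\bI),\qquad \bmu=\sqrt\alpha\begin{pmatrix}\bh\\\gamma(\bh-\omega\bg)\end{pmatrix},\quad\alpha=\frac{p\tau^2}d .
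\]
The orthogonal coordinates of the data, and the other threads, are conditionally independent of these vectors, with a conditional law free of $\epsilon$.

Let $\dot\bmu$ be the derivative of $\bmu$ in $\epsilon$ at fixed $(\bg,\bh)$. The information in one observation $\bv$ from the mixture is at most
\begin{equation}\label{eq:mix}
\|\dot\bmu\|^2\min(1,10\|\bmu\|^2).
\end{equation}
Bounds of this type are known \citep[see][]{WuZhou21}, and we include the short argument. Revealing the sign can only increase the information, which gives the bound $\|\dot\bmu\|^2$. If $\|\bmu\|\le1$, then $\E(\ba^\T\bv)^4\le10\|\ba\|^4$ for every $\ba$. The score is $\tanh(\bmu^\T\bv)\dot\bmu^\T\bv-\bmu^\T\dot\bmu$, so its variance is at most $\E\{(\bmu^\T\bv)^2(\dot\bmu^\T\bv)^2\}\le10\|\bmu\|^2\|\dot\bmu\|^2$. This proves \eqref{eq:mix}.

With $\bff=(f_t)_{t\le T}$, we have $\|\dot\bmu\|^2\le\alpha\gamma^2\|\bg\|^2$ and $\|\bmu\|^2\le4\alpha(\|\bff\|^2+\|\bg\|^2)$. Also $\E\{\|\bg\|^2(\|\bff\|^2+\|\bg\|^2)\}\le4T^2$. Writing $\lambda=Tp\theta^2$, we obtain
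\[
\mathcal I(\epsilon)\le T+d\alpha\gamma^2T\min(1,160\alpha T)\le C_1\{T+\gamma^2\min(\lambda,\lambda^2/q_k)\}=:\bar{\mathcal I}
\]
for an absolute constant $C_1\ge1$. Take $\epsilon_0=\bar{\mathcal I}^{-1/2}\le1$. By the Cauchy--Schwarz inequality, the total variation distance between $\P_0$ and $\P_{\epsilon_0}$ is at most $\frac12\int_0^{\epsilon_0}\mathcal I(\epsilon)^{1/2}d\epsilon\le\frac12$.

The mode-$k$ global spaces at $\epsilon=0$ and $\epsilon=\epsilon_0$ do not depend on $\bxi$, and their distance is at least $\gamma\epsilon_0/3$. So any estimator has $\cD\ge\gamma\epsilon_0/6$ with probability at least $1/4$ under one of the two mixtures, and hence under some model in the class. It remains to note that
\[
\gamma^2\epsilon_0^2\asymp\min\Big(\frac{\gamma^2}T,\ \frac1\lambda+\frac{q_k}{\lambda^2}\Big),
\]
which is the second summand of $\psi_k(\gamma,\theta,1/T)$.
\end{proof}

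\begin{proof}[Proof of Theorem~\ref{t:local}]
For every $k$ there is $j\ne k$ with $\theta_j\ge c$. By \eqref{eq:gram}, $\wt\bJ=(\wt\bU_j,\wt\bV_j)$ has full column rank w.p.a.1, and $\|\wt\bJ^+\|\lp1$. Replace the $j$th factor of $\bW_0$ by the first $r_j$ columns of $(\wt\bJ^+)^\T$. This gives an admissible $\bW_*$ with $\wt\bV_{\mk}^\T\bW_*=\zero$ and $\|\bW_*\|_F\lp1$. By Lemma~\ref{l:iter}, $\|\wh\bP_k-\bP_{\wt\bU_k}\|\lp(Tp)^{-1/2}$ for all $k$. Consequently,
\[
\|\bPi_k\wt\bU_{\mk}\|\le\sum_{l\ne k}\|\wh\bP_l-\bP_{\wt\bU_l}\|\lp(Tp)^{-1/2}.
\]
By \eqref{eq:gram} again, $\|\wh\bP_j\wt\bV_j\|^2=1-\theta_j^2+o_P(1)$. Therefore
\[
\|\bPi_k\wt\bV_{\mk}\|^2\ge\|\wt\bV_{\mk}\|^2-\prod_{l\ne k}\|\wh\bP_l\wt\bV_l\|^2\ge c^2-o_P(1).
\]

Place the matrices $(T_0p)^{-1/2}\mat_k(\cX_t)\bQ_{\mk}\bPi_k$, $t\in I_3$, side by side. The $u_k$ leading left singular vectors of the result form $\wh\bB_k/\sqrt{p_k}$. Split it as $\bV_k\bM+\bDel+\bN$, into its local, global and noise parts. By Lemma~\ref{l:basic}(a) and the last display, $\sigma_{u_k}(\bM)$ is bounded away from zero w.p.a.1. Moreover, $\|\bM\|\lp1$, $\|\bDel\|\lp(Tp)^{-1/2}$, and $\|\bN\|\lp\eta_k$ by Lemma~\ref{l:basic}(c). Next,
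\[
\bN\bM^\T=\frac1{T_0\sqrt p}\sum_{t\in I_3}\mat_k(\cE_t)\bQ_{\mk}\,\bPi_k\wt\bV_{\mk}\,\mat_k(\cF_t)^\T .
\]
Since $\bPi_k\wt\bV_{\mk}$ has bounded size and norm,
\[
\|\bN\bM^\T\|_F^2\lesssim\frac1p\sum_{i=1}^{p_k}\sum_b\Big\|\frac1{T_0}\sum_{t\in I_3}\{\mat_k(\cE_t)\bQ_{\mk}\}_{ib}\,\bff_t\Big\|^2\lp\frac{p_k}{Tp},
\]
where the last step applies Assumption~\ref{a:within} conditionally on $\bQ_{\mk}$. Lemma~\ref{l:pert}(b), with perturbation $\bDel+\bN$, gives
\[
\cD(\wh\bB_k,\bB_k)\lp\|\bN\bM^\T\|+\|\bDel\|+(\|\bDel\|+\|\bN\|)^2\lp(Tp_{\mk})^{-1/2}+\frac1p+\frac\zeta{p_{\mk}} .
\]
Lemma~\ref{l:pert}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:comp}]
We work under the original joint law. Let
\[
\wh\bL=p^{-1/2}(\otimes_k\wh\bA_k,\ \otimes_k\wh\bB_k),\qquad \bL=\big(\otimes_k(\bU_k\bH_{A,k}),\ \otimes_k(\bV_k\bH_{B,k})\big).
\]
Let $\bh_t$ stack the two rotated factors and let $\wh\bh_t$ stack their estimators. Then $p^{-1/2}\vec(\cX_t)=\bL\bh_t+p^{-1/2}\be_t$. Theorems~\ref{t:global} and \ref{t:local} give $\|\wh\bL-\bL\|\lp\delta\to0$. The smallest eigenvalue of $\bL^\T\bL$ is $1-\prod_k\|\bU_k^\T\bV_k\|\ge c^2/2$. Now
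\[
\wh\bh_t-\bh_t=(\wh\bL^\T\wh\bL)^{-1}\big\{\wh\bL^\T(\bL-\wh\bL)\bh_t+p^{-1/2}\bL^\T\be_t+p^{-1/2}(\wh\bL-\bL)^\T\be_t\big\}.
\]
The norm $\|\bL^\T\be_t\|$ does not depend on the rotations. So Assumption~\ref{a:noise}(a) gives $\|\bL^\T\be_t\|\lp1$ and $\|\be_t\|\lp\sqrt p$. As $\|\bh_t\|\lp1$, we get $\|\wh\bh_t-\bh_t\|\lp\delta$. Each component error, divided by $\sqrt p$, has Frobenius norm at most $\|\wh\bh_t-\bh_t\|+\|\wh\bL-\bL\|\|\bh_t\|\lp\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:orig}]
Write $\mat_k(\cY^z)=\bS+\bN$, where $\bS$ is the global part. W.p.a.1, $\col(\bS)=\col(\bU_k)$ and $\sigma_{r_k}(\bS)\ge c$. Also $\|\bS\|\le\|\bZ\|\|\cG\|_F\lp1$ and $\|\bN\|\lp T^{-1/2}$. The local part of $\bN$ contributes nothing to $\bN\bS^\T$, because $\bV_{\mk}^\T\bU_{\mk}=\zero$. It contributes nothing to $\bP_{\bS}\bN$, because $\bU_k^\T\bV_k=\zero$. By Lemma~\ref{l:pert}(b),
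\[
\cD^2(\check\bA_k,\bA_k)\lp a+\frac bT,\qquad a=\|\cE^z\times_{l\ne k}\bU_l^\T\|_F^2,\quad b=\|\cE^z\times_k\bU_k^\T\|_F^2 .
\]
Both $a$ and $b$ are at most $\|\cE^z\|_F^2\lp1/T$. The first bound in Lemma~\ref{l:basic}(b) uses only Assumption~\ref{a:noise}(a). Together with $\|\bZ\|\lp1$, it gives $a\lp1/p_{\mk}$ and $b\lp1/p_k$. This proves the first statement, by Lemma~\ref{l:pert}(c). Under Assumption~\ref{a:noise}(b), the second bound in Lemma~\ref{l:basic}(b) gives $a\lp1/(Tp_{\mk})$ and $b\lp1/(Tp_k)$, which proves the second.
\end{proof}

\subsection{Proof of the claim}

\begin{proof}[Proof of Claim~\ref{claim}]
Let $C_2$ bound the spectral norm of the covariance matrix. Assumption~\ref{a:noise}(a) is immediate. Conditioning on $(\bz_t)$ gives
\[
\E\Big\|\sum_{t\in I}(\bv^\T\be_t)\bz_t\Big\|^2=\sum_i\E\Big(\sum_{t\in I}z_{t,i}\bv^\T\be_t\Big)^2\le C_2\sum_{t\in I}\E\|\bz_t\|^2,
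\]
which is Assumption~\ref{a:noise}(b).

The mean of the matrix in \eqref{eq:zeta} has norm at most $C_2$. Under the variance condition, the centered matrix has expected Frobenius norm $\cO(p_k/\sqrt T)$, so $\zeta=T^{-1/2}$ is valid.

In the Gaussian case, the $p_k\times T_0$ matrix $\bN$ with columns $\mat_k(\cE_t)\bw$ has a vectorization with covariance at most $C_2\bI$. We can add an independent centered Gaussian matrix so that the sum has i.i.d.\ $\cN(0,C_2)$ entries. Jensen's inequality and the standard bound for such matrices give $\E\|\bN\|^2\lesssim p_k+T_0$. Hence $\zeta=1/T$ is valid.

Finally, summing \eqref{eq:zeta} over an orthonormal basis of $\R^{p_{\mk}}$ gives $\E\|\mat_k(\cE)\|^2\le C(1/p_k+\zeta)\to0$.
\end{proof}

\end{document}
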